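\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Open Problem}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\p}{\mathbb{P}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dtv}{d_{\rm TV}}
\DeclareMathOperator{\cok}{cok}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Sur}{Sur}

\title[Counting down from a large group]{Counting down from a large group:
the sharp range of the Cohen--Lenstra law for random matrices over $\BZ_p$}
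\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a prime $p$ and $\rho<1$. Let $M$ be an $n$ by $n$ matrix over $\BZ_p$
with independent entries, each lying in any given class mod $p$ with
probability at most $\rho$. For every abelian $p$-group $G$ of order at most
$\rho^{-(1-\varepsilon)n}$, we show that the cokernel of $M$ is isomorphic to
$G$ with the Cohen--Lenstra probability, up to an exponentially small
\emph{relative} error. The base $1/\rho$ cannot be increased. For larger groups
we bound the chance that the cokernel maps onto $G$, and the exponent is sharp
when the entries vanish with probability $\rho$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Arratia and Earnest \cite{AE}, sharpening bounds of Fulman and Goldstein
\cite{FG}, treated the corank of a uniform matrix over a finite field as a
countdown, with one step for each new column. Over the $p$-adic integers
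$\BZ_p$, the object being counted down is the cokernel. For an $n$ by $n$ Haar
matrix $M$ and a fixed finite abelian $p$-group $G$, Friedman and Washington
\cite{FW} obtained the law of Cohen and Lenstra \cite{CL},
\begin{equation}\label{CL}
\p(\cok M\cong G)\sim\frac1{|\Aut G|}\prod_{i\ge1}(1-p^{-i}).
\end{equation}
Wood \cite{Wood} proved that \eqref{CL} holds whenever the entries are
independent and each lies in any given class mod $p$ with probability at most
some fixed $\rho<1$. We call such a matrix \emph{balanced}. Estimates for the
rank or the cokernel with an exponentially small \emph{additive} error appear in
\cite{Maples,NW,Lvov}, and moments for groups growing with $n$ are studied in
\cite{NVP}. An additive error $e^{-cn}$ says nothing about \eqref{CL} once
$|\Aut G|>e^{cn}$, and this happens as soon as $G$ needs a large multiple of
$\sqrt n$ generators.

We determine how large $G$ may be. For fixed $p$, $\rho$ and $\varepsilon>0$,
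Theorem \ref{thm local} and Corollary \ref{cor CL} show that balanced matrices
satisfy \eqref{CL}, with relative error $O(e^{-cn})$, for \emph{all} abelian
$p$-groups with
\begin{equation}\label{intro range}
|G|\le\rho^{-(1-\varepsilon)n}.
\end{equation}
The rank and the exponent of $G$ are not otherwise restricted, and the
probabilities in \eqref{CL} get as small as $e^{-cn^2}$. By Example
\ref{ex sharp}, the statement is false with $1+\varepsilon$ in place of
$1-\varepsilon$. Theorem \ref{thm moments} gives the moments in the same range,
and both theorems allow rectangular matrices.

Theorem \ref{thm LD} describes what happens beyond \eqref{intro range}. If the
entries of a balanced matrix vanish with probability $\rho$, and
$G=\bigoplus_{i\le k}\BZ/p^{\lambda_i}$ is any $p$-group of rank $1\le k\le n$,
then
\begin{equation}\label{intro LD}
\p(\cok M\text{ maps onto }G)
=e^{o(nk)}\prod_{i=1}^k\max\left(\frac1{|G/p^{\lambda_i}G|},\ \rho^{\,n}\right).
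\end{equation}
Thus each cyclic factor is produced either as in the Haar model or by a row of
zeros, whichever is more likely. The upper bound needs only balance. For entries
$\pm1$, its cyclic case already contains Tikhomirov's bound $(1/2+o(1))^n$ for
the singularity probability \cite{Tik}. The case of $k$ equal factors gives the
bound $(1/2+o(1))^{nk}$ for corank $k$ conjectured in \cite{HKSS}; see Corollary
\ref{cor real}.

The proof exposes the column span one $p$-adic digit at a time. Its one deep
input is the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao
\cite{GGMT}. The constant $c$ is not made explicit, and the method treats a
single fixed prime.

\section{A Markov chain from abelian groups}

From now on $p$ is a fixed prime, and $G$ denotes a finite abelian $p$-group.
We write $\rk G$ for its least number of generators, and
$g(x)=\prod_{i\ge1}(1-x^i)$, so that $g(1/p)>1/4$.

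Let $M$ be an $n$ by $N$ matrix over $\BZ_p$, where $N=n+t$ and the \emph{time}
$t$ is nonnegative. Its cokernel $\cok M$ is $\BZ_p^n$ modulo the span of the
columns. For $a\ge1$ put $R=\BZ/p^a$, let $\Lambda(M)\subset R^n$ be the span of
the columns reduced mod $p^a$, and let $\cok_aM=R^n/\Lambda(M)$. If
$p^{a-1}G=0$, then $\cok_aM\cong G$ is equivalent to $\cok M\cong G$.

For $G$ with $p^aG=0$, let $\cL(G)$ be the set of subgroups $\Lambda\subset R^n$
with $R^n/\Lambda\cong G$. Then $|\cL(G)|=|\Sur(R^n,G)|/|\Aut G|$, where $\Sur$
denotes the set of surjective homomorphisms. We write $U$ for an $n$ by $N$ Haar
matrix. For $\Lambda\in\cL(G)$ we have $\p(\Lambda(U)\subset\Lambda)=|G|^{-N}$.
Since a set generates $\Lambda$ exactly when it spans $\Lambda/p\Lambda$,
\begin{equation}\label{Haar}
\p(\Lambda(U)=\Lambda)=|G|^{-N}\prod_{i=N-\rk\Lambda+1}^{N}(1-p^{-i})
\ \ge\ \tfrac14|G|^{-N}.
\end{equation}
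By the Smith normal form, $\rk\Lambda$ is the same for all $\Lambda\in\cL(G)$,
and it equals $n$ if $p^{a-1}G=0$.

A further Haar column is a uniform element of the current cokernel. This gives a
Markov chain on isomorphism classes, the \emph{countdown from $G$},
\begin{equation}\label{countdown}
G,\quad G/\langle y_1\rangle,\quad G/\langle y_1,y_2\rangle,\ \ldots,
\end{equation}
where $y_1,y_2,\ldots$ are independent and uniform in $G$. Its rank stays at $i$
with probability $p^{-i}$ and otherwise drops by one, which is the chain of
\cite{AE} with parameter $1/p$.

\subsection{Counting homomorphisms}

The \emph{type} of $G=\bigoplus\BZ/p^{\lambda_i}$ is the partition
$\lambda_1\ge\lambda_2\ge\cdots$. We use the following standard facts; see
\cite[Chapter II]{Mac}. Passing to a subgroup or a quotient does not increase
any $\lambda_i$. For every finite abelian $p$-group $H$,
\begin{equation}\label{hom}
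|\Hom(G,H)|=|\Hom(H,G)|=\prod_i|H/p^{\lambda_i}H|.
\end{equation}
If the type of $G$ has $d$ distinct nonzero parts, then
$|\End G|\le4^d|\Aut G|$. A partition of $v$ has at most $\sqrt{2v}$ distinct
parts, and there are $e^{O(\sqrt v)}$ partitions of $v$. Hence, summing over
isomorphism classes,
\begin{equation}\label{types}
\sum_{|H|\le p^{3N}}\frac{|\End H|}{|\Aut H|}=e^{O(\sqrt N)}.
\end{equation}

\begin{lemma}\label{lem groups}
Suppose that $p^aG_*=0$, and let $G=G_*/A$ and $H=G_*/B$, where
$\rk A\ge\sigma$ and $\rk B\le j$. Then $|H|\ge p^{-aj}|G|$, and
$$
|\Hom(G_*,G)|\le p^{-(\sigma-j)_+^2/2}\,|G|^j\,|H|^j\,|\End H|.
$$
\end{lemma}

\begin{proof}
The first claim holds because $|B|\le p^{aj}$. From the exact sequence
$0\to B\to G_*\to H\to0$ and \eqref{hom},
$$
|\Hom(G_*,G)|\le|G|^j|\Hom(H,G)|,\qquad |\Hom(H,G_*)|\le|H|^j|\End H|.
$$
It remains to compare $\Hom(H,G)$ with $\Hom(H,G_*)$. We may take
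$\sigma=\rk A$. Let $\lambda$ and $\lambda^*$ be the types of $G$ and $G_*$, and
let $A[p]$ be the $p$-torsion of $A$, of order $p^\sigma$. The group $G_*/A[p]$
maps onto $pG_*$, so its type comes from $\lambda^*$ by lowering exactly
$\sigma$ parts by one. It also maps onto $G$. Thus $\lambda_i<\lambda_i^*$ for at
least $\sigma$ indices $i$.

For such an $i$ put $l=\lambda_i^*$. The group $p^{l-1}G_*$ has rank at least
$i$, and $p^{l-1}H$ is its quotient by a subgroup of $B$. Therefore
$|p^{l-1}H/p^lH|\ge p^{(i-j)_+}$. By \eqref{hom}, the ratio
$|\Hom(H,G_*)|/|\Hom(H,G)|$ is at least $p$ to the power
$\sum_{i\le\sigma}(i-j)_+\ge(\sigma-j)_+^2/2$.
\end{proof}

\subsection{Balanced entries}

Fix $\rho\in[1/p,1)$ and $\varepsilon\in(0,1)$. A random vector or matrix over
$\BZ_p$ or $R$ is \emph{balanced} if its entries are independent and each lies
in any given class mod $p$ with probability at most $\rho$. The entries need not
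have the same distribution. We say that $G$ is \emph{in range} if
\begin{equation}\label{range}
p^aG=0\quad\text{and}\quad|G|\,p^{at}\le\rho^{-(1-\varepsilon)N}.
\end{equation}
Put $\gamma=\varepsilon\log(1/\rho)$. Since $p^a\ge1/\rho$, a group in range
satisfies
\begin{equation}\label{slack}
|G|\rho^n\le|G|p^{at}\rho^N\le e^{-\gamma N}.
\end{equation}

The constant $c>0$, which may change from line to line, and all implied
constants depend only on $p,\rho,\varepsilon$. We always assume that $N$ is
sufficiently large in terms of these three parameters. In particular, the
estimates are uniform in $a$, $t$, $G$ and the laws of the entries.

\section{Easy bounds}

First, here is why \eqref{range} cannot be relaxed.

\begin{example}\label{ex sharp}
Let each entry of $M$ be uniform on $p^a\BZ_p$ with probability $\rho$, and
otherwise a uniform unit. Take $G=R^k$ with $1\le k\le n$. With probability
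$\rho^{Nk}$, the first $k$ rows are divisible by $p^a$. Given this, dividing them
by $p^a$ leaves a balanced matrix. A balanced vector lies in a given subspace of
$\BF_p^N$ of codimension $i$ with probability at most $\rho^i$, so the new rows
are independent mod $p$ with probability at least $g(\rho)$. In that case
$\cok M\cong G$. For $U$, the chance of this cokernel is at most
$|G|^{-t}/|\Aut G|\le4(|G|p^{at})^{-k}$. Hence
$$
\frac{\p(\cok M\cong G)}{\p(\cok U\cong G)}
\ge\frac{g(\rho)}4\left(|G|p^{at}\rho^N\right)^k,
$$
and the same holds for $\cok_a$. The ratio is exponentially large if
$|G|p^{at}\ge\rho^{-(1+\varepsilon)N}$.

For $t=0$, the moments fail at this threshold for groups of every shape. If
$p^aG=0$ and $\rk G\le n$, then the event $M\equiv0\pmod{p^a}$ alone shows that
$\E|\Sur(\cok M,G)|\ge\frac14(|G|\rho^n)^n$.
\end{example}

Next, a second moment computation shows that \emph{most} members of $\cL(G)$
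behave as they do for Haar measure.

\begin{proposition}\label{prop typical}
Let $G$ be in range, let $F$ be uniform in $\Hom(R^n,G)$, and let $\mu$ be the
law of a balanced vector in $R^n$. Then
\begin{enumerate}
\item $F$ is onto with probability at least $1-e^{-\gamma N}$;
\item $\E\big|\,|G|\mu(\ker F)-1\big|=O(e^{-\gamma N/2})$;
\item the image of $\mu$ under $F$ has expected total variation distance at
most $e^{-\gamma N/2}$ from the uniform law on $G$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $F$ is not onto, then a character of order $p$ is trivial on its image. This
has probability at most $|G|p^{-n}\le|G|\rho^n$, which proves (1).

Let $X,X'$ be independent with law $\mu$, and write characters of $G$
additively. Put $f(F)=|G|\,\p(FX=0,\ X\not\equiv0\bmod p\mid F)$. This differs
from $|G|\mu(\ker F)$ by at most $|G|\rho^n$, and $\E f\ge1-\rho^n$. By
orthogonality, $\E f^2$ is the expected number of pairs of characters
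$(\chi,\chi')$ such that $X_i\chi+X_i'\chi'=0$ for all $i$, counted on the event
that $X$ and $X'$ are both nonzero mod $p$.

Condition on $X'$, choose $i_0$ for which $X'_{i_0}$ is a unit, and condition on
$X_{i_0}$. Now $\chi$ determines $\chi'$. If $\chi\ne0$, the other equations
determine the remaining $X_i$ mod $p$. Thus $\E f^2\le1+|G|\rho^{n-1}$, and
$\E(f-1)^2\le3|G|\rho^{n-1}$. With \eqref{slack}, this proves (2).

Similarly,
$$
\E\sum_{\chi\ne0}\big|\E[\chi(FX)\mid F]\big|^2
=\sum_{\chi\ne0}\p\big((X_i-X_i')\chi=0\text{ for all }i\big)\le|G|\rho^n,
$$
and (3) follows from Parseval's identity and Cauchy--Schwarz.
\end{proof}

Given that $F$ is onto, its kernel is uniform in $\cL(G)$. Part (1) also shows
that, for $G$ in range,
\begin{equation}\label{count}
|\cL(G)|\,|G|^{-N}=\big(1+O(e^{-\gamma N})\big)\frac{|G|^{-t}}{|\Aut G|}.
\end{equation}
The difficulty lies with the rare $\Lambda$ for which $\mu(\Lambda)$ is too big,
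because $\mu(\Lambda)$ will be raised to the power $N$. The next three sections
deal with them.

\section{A technical lemma}

We quote two results, for nonempty finite subsets of an abelian group killed by
$p^2$. The Balog--Szemer\'edi--Gowers theorem \cite[Section 2.5]{TV} states that
if $s_1-s_2=s_3-s_4$ has at least $|S|^3/K$ solutions in $S$, then some
$S'\subset S$ has $|S'|\ge(2K)^{-O(1)}|S|$ and $|S'+S'|\le(2K)^{O(1)}|S'|$. The
polynomial Freiman--Ruzsa theorem \cite[Theorem 1.1]{GGMT} states that if
$|S'+S'|\le K'|S'|$, then $S'$ is covered by $(2K')^{O(p^6)}$ cosets of a subgroup
of size at most $|S'|$. Together, they give a coset $V$ of a subgroup with
\begin{equation}\label{PFR}
|V|\le|S|,\qquad|S\cap V|\ge(2K)^{-C}|S|,
\end{equation}
where $C$ depends only on $p$.

The lemma below says that a measure with many large Fourier coefficients must
put substantial mass on a coset of large index. The argument by iterated spectra
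comes from the work on approximate duality of Ben-Sasson and Ron-Zewi \cite{BR},
and of Ben-Sasson, Lovett and Ron-Zewi \cite{BLR}.

\begin{lemma}\label{lem spectrum}
For all $\eta,\beta>0$ there is $\alpha>0$ such that the following holds for
large $N$. Let $\Gamma$ be an abelian group with $p^2\Gamma=0$ and
$|\Gamma|\le p^{2N}$. Let $\nu$ be a measure on $\Gamma$ of total mass at most
$1$, which gives mass at most $e^{-\beta N}$ to each coset of each subgroup of
index at least $e^{\eta N}$. Then for every function $h$ with $|h|\le1$, at most
$e^{2\eta N}$ characters $\chi$ satisfy $|\int h\chi\,d\nu|\ge e^{-\alpha N}$.
\end{lemma}

\begin{proof}
Write $\hat\nu(\chi)=\int\chi\,d\nu$. Suppose that $|\int h\chi\,d\nu|\ge\tau$
for all $\chi$ in a set $B$. For suitable $z_\chi$ of modulus one,
Cauchy--Schwarz gives
$$
\tau^2|B|^2\le\int\Big|\sum_{\chi\in B}z_\chi\chi\Big|^2d\nu
\le\sum_{\chi,\chi'\in B}|\hat\nu(\chi-\chi')|.
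$$
So at least a fraction $\tau^2/2$ of the pairs from $B$ have
$|\hat\nu(\chi-\chi')|\ge\tau^2/2$.

Put $\tau_0=e^{-\alpha N}$, $\tau_{i+1}=\tau_i^2/2$ and
$S_i=\{\chi:|\hat\nu(\chi)|\ge\tau_i\}$. These sets increase with $i$. If the
conclusion fails, the previous paragraph gives $|S_1|\ge\tau_1e^{2\eta N}$. For
any integer $T\ge1$, some $1\le i\le T$ has $|S_{i+1}|\le p^{2N/T}|S_i|$. Taking
$h=1$ and $B=S_i$ above, at least $\tau_{i+1}|S_i|^2$ pairs from $S_i$ have their
difference in $S_{i+1}$. By Cauchy--Schwarz, \eqref{PFR} applies to $S=S_i$ with
$K=p^{2N/T}\tau_{T+1}^{-2}$.

Choose $T$ large, and then $\alpha$ small, so that
$(2K)^C\tau_{T+1}^{-2}<e^{\min(\eta,\beta)N}$ for large $N$. The coset
$V=\chi_0+W$ in \eqref{PFR} then satisfies
$$
|W|\ge e^{\eta N},\qquad
\frac1{|V|}\sum_{\chi\in V}|\hat\nu(\chi)|^2\ge\tau_i^2(2K)^{-C}>e^{-\beta N}.
$$
By Parseval's identity, this average equals $\sum_Y|\int_Y\chi_0\,d\nu|^2$, where
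$Y$ runs over the cosets of the annihilator of $W$. The annihilator has index
$|W|$, so the sum is at most $\max_Y\nu(Y)\le e^{-\beta N}$. This is a
contradiction.
\end{proof}

\section{Exposing a subgroup, digit by digit}\label{sect expose}

In this section and the next, $\mu$ is the law of a balanced vector in $R^n$. We
assume $a\le N$; the proof of Proposition \ref{prop heavy} will reduce to this
case. Fix the constants
\begin{gather*}
\eta=\frac\gamma{10},\qquad r=\Big\lceil\frac{12\log p}\eta\Big\rceil,\qquad
D=\frac{4r\log p}\eta,\\
\gamma'=\min\Big(\frac\gamma4,\frac1{12}\Big),\qquad
\beta=\frac{\gamma'}{8D^3}.
\end{gather*}
Note that $D\ge1$. Take $\alpha$ from Lemma \ref{lem spectrum}, and put
$\delta=2p^2Ne^{-\alpha N}$.

For $I\subset\{1,\dots,n\}$, write $x_I$ and $\Lambda_I$ for the projections to
$R^I$ of a vector and of a subgroup. If $I\subset\{1,\dots,i\}$ and
$L=\Lambda_I$, then
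\begin{equation}\label{graph}
\Lambda_{I\cup\{i+1\}}=\{(z,y)\in L\times R:\ y\equiv\phi(z)\bmod p^\ell\}
\end{equation}
for a unique $0\le\ell\le a$ and a unique $\phi\in\Hom(L,\BZ/p^\ell)$. The index
of this subgroup is $p^\ell[R^I:L]$. One expects the congruence in \eqref{graph}
to cost a factor $p^{-\ell}$ in probability. The next lemma says that, after
some small sets are discarded, all the $\phi$ for which this fails contribute
little more than one zero row would.

Call a subset of $L$ \emph{thin} if it is a coset of a subgroup $W$ with
$p^2L\subset W\subset L$ and $[L:W]\ge e^{\eta N}$.

\begin{lemma}\label{lem row}
Let $I\subset\{1,\dots,i\}$ with $i<n$, and let $L$ be a subgroup of $R^I$. Let
$E\subset R^n$ be a set depending only on the first $i$ coordinates, with
$x_I\in L$ for all $x\in E$. Each pair $(\ell,\phi)$ can be declared
\emph{regular} or \emph{exceptional}, and given a set $E'\subset E$ depending
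only on the first $i+1$ coordinates, in such a way that:
\begin{enumerate}
\item $E'$ contains every $x\in E$ with $x_{i+1}\equiv\phi(x_I)\bmod p^\ell$,
apart from those with $x_I$ in a union of at most $e^{2\beta N}$ thin sets;
\item for a regular pair, this congruence holds throughout $E'$, and
$\mu(E')\le(1+\delta)p^{-\ell}\mu(E)$;
\item the \emph{distinct} sets $E'$ given to exceptional pairs satisfy
$$
\sum\mu(E')^N\le e^{3\eta N}\rho^N\mu(E)^N.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=\mu(E)$. Fix $\ell$, and for $0\le l\le\ell$ let
$$
A_l=\{x\in E:\ x_{i+1}\equiv\phi(x_I)\bmod p^l\}.
$$
If $b=0$, declare every pair regular, with $E'=A_\ell$. Otherwise we put $\phi$
through stages $l=0,1,\dots,\ell-1$. Stage $l$ starts with a set
$F_l\subset A_l$, determined by $\phi\bmod p^l$, such that
\begin{equation}\label{invariant}
p^l\mu(F_l)\le(1+2lp^2e^{-\alpha N})\,b\le(1+\delta)b\le2b.
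\end{equation}
We begin with $F_0=E$. All choices below are made by a fixed rule.

\emph{Cleaning.} As long as there is a thin set $Y$ such that the remaining
points of $F_l$ with $x_I\in Y$ have measure greater than
$2bp^{-l}e^{-\beta N}$, delete those points. By \eqref{invariant}, there are at
most $e^{\beta N}$ deletions. Let $E_l$ be what remains. The image in $L/p^2L$ of
$\mu$ restricted to $E_l$, divided by $2bp^{-l}$, is a measure $\nu$ to which
Lemma \ref{lem spectrum} applies.

\emph{Testing.} Fix $\tilde\phi\in\Hom(L,\BZ/p^\ell)$ congruent to $\phi$ mod
$p^l$, depending only on $\phi\bmod p^l$. Write $\phi=\tilde\phi+p^l\psi$ with
$\psi\in\Hom(L,\BZ/p^{\ell-l})$. For $x\in E_l$, define
$u(x)\in\BZ/p^{\ell-l}$ by $x_{i+1}-\tilde\phi(x_I)\equiv p^lu(x)\bmod p^\ell$.
Call $\psi'\in\Hom(L,\BZ/p^{\ell-l})$ \emph{resonant} if
$$
\Big|\int_{E_l}\exp\big(2\pi\sqrt{-1}\,\theta\,(u(x)-\psi'(x_I))\big)\,d\mu(x)\Big|
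\ge2bp^{-l}e^{-\alpha N}
$$
for some nonzero $\theta\in\BQ/\BZ$ of order dividing $p^{\min(2,\ell-l)}$.

For fixed $\theta$, the function $\exp(-2\pi\sqrt{-1}\,\theta\psi')$ is a
character of $L/p^2L$, and it determines $\psi'\bmod p$. Apply Lemma
\ref{lem spectrum}, with $h$ the conditional mean on $E_l$ of
$\exp(2\pi\sqrt{-1}\,\theta u)$ given the class of $x_I$ in $L/p^2L$. It shows
that the set $B$ of reductions mod $p$ of resonant homomorphisms has
\begin{equation}\label{list}
|B|\le p^2e^{2\eta N}.
\end{equation}

If $\psi\bmod p$ lies in $B$, we declare the pair exceptional, put
$E'=E_l\cap A_{l+1}$, and stop. Otherwise $\psi$ is not resonant. A point of
$E_l$ lies in $A_{l+v}$ exactly when $u(x)\equiv\psi(x_I)\bmod p^v$, so Fourier
inversion gives
\begin{equation}\label{two digits}
p^{l+v}\mu(E_l\cap A_{l+v})\le p^l\mu(E_l)+2p^2e^{-\alpha N}b
\end{equation}
for $v\in\{1,2\}$ with $l+v\le\ell$. We continue with
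$F_{l+1}=E_l\cap A_{l+1}$, which satisfies \eqref{invariant} by the case $v=1$.
A pair that passes every stage is regular, with $E'=F_\ell$. Claims (1) and (2)
follow, since there are at most $N$ stages.

Suppose that the pair is declared exceptional at stage $l$. We claim that
\begin{equation}\label{gain}
\mu(E')\le(1+\delta)\rho\,p^{-l}b.
\end{equation}
For $l=0$ this holds because $x_{i+1}$ is balanced and independent of the first
$i$ coordinates. For $l\ge1$, the pair passed stage $l-1$, and
$E'\subset E_{l-1}\cap A_{l+1}$. The case $v=2$ of \eqref{two digits} at that
stage gives $\mu(E')\le(1+\delta)p^{-l-1}b$, and $1/p\le\rho$.

The set $E'$ is determined by $\ell$, $l$, $\phi\bmod p^l$ and $\psi\bmod p$.
Since $\rk L\le N$, there are at most $p^{lN}$ choices of $\phi\bmod p^l$. By
\eqref{list} and \eqref{gain}, the sum in (3) is at most
$N^2p^2e^{2\eta N}(1+\delta)^N\rho^Nb^N$, which proves (3).
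\end{proof}

\begin{remark}
The test looks at two new digits of $\phi$, but its verdict depends on only the
first. An exceptional $\phi$ is therefore stopped while its last digit still
costs a factor $\rho$. This is where we use carrying: a character of order $p^2$
of $\BZ/p^2$ determines the lower digit of its argument, whereas a character of
$\BF_p[X]/(X^2)$ need not.
\end{remark}

To \emph{expose} a subgroup $\Lambda\subset R^n$, start with $I=\emptyset$ and
$E=R^n$. For $i=0,\dots,n-1$, take $L=\Lambda_I$ and the pair $(\ell,\phi)$ from
\eqref{graph}, and replace $E$ by the set $E'$ of Lemma \ref{lem row}. If the pair
is regular, add $i+1$ to $I$; otherwise leave $I$ alone. By part (2) of the lemma,
at every step
\begin{equation}\label{mass}
\mu(E)\le\frac{(1+\delta)^n}{[R^I:\Lambda_I]}\le\frac2{[R^I:\Lambda_I]}.
\end{equation}
The final triple $(I,\Lambda_I,E)$ is the \emph{record} of $\Lambda$.

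\begin{corollary}\label{cor records}
Fix $I$ with $|I|=n-j$, and a subgroup $L\subset R^I$. Summing over the sets $E$
for which $(I,L,E)$ is the record of some subgroup,
$$
\sum\mu(E)^N\le2\,[R^I:L]^{-N}\big(e^{3\eta N}\rho^N\big)^j.
$$
\end{corollary}

\begin{proof}
Follow the sum of $\mu(E)^N$ over the possible current sets $E$. At a coordinate
in $I$, the pair $(\ell,\phi)$ is determined by $L$, so the sum is multiplied by
at most $(1+\delta)^Np^{-\ell N}$. At any other coordinate it is multiplied by at
most $e^{3\eta N}\rho^N$. The product of the $p^\ell$ over $I$ is $[R^I:L]$, and
$(1+\delta)^{nN}\le2$.
\end{proof}

\section{Subgroups with too much mass}

Cleaning might delete most of the mass of $\Lambda$. Also, samples from $\Lambda$
might be unlikely to generate it. To avoid both problems we first shrink
$\Lambda$. Write $\overline\Lambda=\Lambda+p^{2r}R^n$. A \emph{move} replaces
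$\Lambda$ by a proper subgroup $\Lambda'$, and is of one of three kinds:
\begin{itemize}
\item \emph{small}, allowed if $\mu(\Lambda')\ge(1-N^{-4})\mu(\Lambda)$;
\item \emph{medium}, allowed if $\rk(\Lambda/\Lambda')\ge N^{2/3}$ and
$\mu(\Lambda')\ge\mu(\Lambda)/N$;
\item \emph{large}, allowed if
$[\overline\Lambda:\overline{\Lambda'}]\ge e^{\eta N/2}$ and
$\mu(\Lambda')\ge e^{-4\beta N}\mu(\Lambda)$.
\end{itemize}

\begin{lemma}\label{lem survive}
Suppose that $\Lambda$ admits no large move and that $\mu(\Lambda)\ge4p^{-3N}$.
Then its record $(I,L,E)$ satisfies
$\mu(\Lambda\setminus E)\le e^{-\beta N}\mu(\Lambda)$ and $[R^I:L]\le p^{3N}$.
\end{lemma}

\begin{proof}
We show by induction that after $i$ coordinates,
$\mu(\Lambda\setminus E)\le ie^{-2\beta N}\mu(\Lambda)$. This inequality gives
$\mu(E)\ge\mu(\Lambda)/2$. So by \eqref{mass}, the current quotient $H=R^I/L$,
where $L=\Lambda_I$, has order at most $p^{3N}$. By Lemma \ref{lem row}(1), the
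induction step will follow from
\begin{equation}\label{thin small}
\mu\{x\in\Lambda:x_I\in Y\}\le e^{-4\beta N}\mu(\Lambda)
\end{equation}
for every thin $Y\subset L$.

Let $W$ be the subgroup generated by $Y$. Then $p^2L\subset W$ and
$[L:W]\ge e^{\eta N}/p^2$. Put $\Lambda'=\{x\in\Lambda:x_I\in W\}$. Projecting to
$R^I$,
$$
[\overline\Lambda:\overline{\Lambda'}]\ge[L+p^{2r}R^I:W+p^{2r}R^I]
=[L:W+(L\cap p^{2r}R^I)].
$$
Multiplication by $p^2$ gives a well-defined map from the $p^2$-torsion of $H$ to
$L/p^2L$. Under it, the image of the $p^2$-torsion of $p^{2r-2}H$ contains the
class of every element of $L\cap p^{2r}R^I$. The number of these classes is
therefore at most $|p^{2r-2}H/p^{2r}H|$. The orders of the quotients
$p^{2v}H/p^{2v+2}H$ do not increase with $v$, so this is at most
$|H|^{1/r}\le e^{\eta N/4}$. Hence
$[\overline\Lambda:\overline{\Lambda'}]\ge e^{3\eta N/4}/p^2\ge e^{\eta N/2}$.
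Since passing to $\Lambda'$ is not a large move, \eqref{thin small} holds.
\end{proof}

Put $c_0=\min(\alpha,\beta)/2$. Call $\Lambda\in\cL(G)$ \emph{heavy} for $\mu$ if
$\mu(\Lambda)>(1+e^{-c_0N})/|G|$. The next proposition is the main estimate. As
in Kahn, Koml\'os and Szemer\'edi \cite{KKS}, we count subgroups by using the
fact that a sample generates only one of them.

\begin{proposition}\label{prop heavy}
For every $a\ge1$, every $G$ in range, and every balanced law $\mu$ on $R^n$,
$$
\sum_{\Lambda\in\cL(G)\text{ heavy}}\mu(\Lambda)^N
\le e^{-cN}\frac{|G|^{-t}}{|\Aut G|}.
$$
\end{proposition}

\begin{proof}
If $G$ is trivial, nothing is heavy. Otherwise we reduce everything modulo the
exponent of $G$. This preserves \eqref{range} and the sum in question, so we may
assume that $p^a$ is the exponent. Then $p^a\le|G|\le p^N$, and $a\le N$.

\emph{Shrinking.} Starting from a heavy $\Lambda$, make moves as long as
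possible, but use at most one medium move. Fix one such sequence for each
$\Lambda$, and call its end $\Lambda_*$. There are at most $an\le N^2$ small
moves. There are at most $D$ large moves, because
$|\overline\Lambda/p^{2r}R^n|\le p^{2rN}$. Since $4\beta D\le1$,
$$
\mu(\Lambda_*)\ge\frac{e^{-4\beta DN}}{2N|G|}\ge4p^{-3N},
$$
so Lemma \ref{lem survive} applies to $\Lambda_*$. Let $(I,L,E)$ be the record of
$\Lambda_*$, and put $j=n-|I|$.

\emph{Sampling.} Let $P(\Lambda_*)$ be the probability that $N$ independent
samples from $\mu$ all lie in $E$ and generate exactly $\Lambda_*$. Draw the
samples one at a time from $\mu$ conditioned on $\Lambda_*$, and let $\Lambda'$ be
generated by $p\Lambda_*$ and the samples so far.

While $\Lambda'\ne\Lambda_*$, the next sample lies in $E\setminus\Lambda'$ with
probability at least $N^{-4}-e^{-\beta N}\ge N^{-5}$, since $\Lambda_*$ admits no
small move. If no medium move was used, then $\Lambda_*$ admits none, and this
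probability is at least $1-2/N$ while $\rk(\Lambda_*/\Lambda')\ge N^{2/3}$. After
$\rk\Lambda_*\le N$ successes the samples generate $\Lambda_*$, and each later
sample lies in $E$ with probability at least $1-2/N$. Thus
$P(\Lambda_*)\ge N^{-5N}\mu(\Lambda_*)^N$ always, and
$P(\Lambda_*)\ge e^{-o(N)}\mu(\Lambda_*)^N$ if no medium move was used.

\emph{Three classes.} We divide the heavy $\Lambda$ according to the moves used.
In each class
\begin{equation}\label{loss}
\mu(\Lambda)^N\le J\,P(\Lambda_*),\qquad\rk(\Lambda/\Lambda_*)\ge\sigma,
\end{equation}
with $J$ and $\sigma$ as follows.
$$
\begin{array}{c|l|l|l}
\text{class}&\text{moves used}&J&\sigma\\ \hline
1&\text{only small, or none}&e^{o(N)}&0\\
2&\text{a medium, but no large}&2N^{6N}&N^{2/3}\\
3&\text{at least one large}&2N^{6N}e^{4\beta DN^2}&N/D
\end{array}
$$
The values of $J$ combine the sampling bounds with the mass lost in the moves.
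For the last value of $\sigma$, note that
$\overline\Lambda/\overline{\Lambda_*}$ is a quotient of $\Lambda/\Lambda_*$, is
killed by $p^{2r}$, and has order at least $e^{\eta N/2}$.

In class 1 we must have $j\ge1$. Indeed, if $j=0$ then $L=\Lambda_*$, and
\eqref{mass} and Lemma \ref{lem survive} give
$\mu(\Lambda_*)\le(1+e^{-c_0N})/[R^n:\Lambda_*]$. If $\Lambda_*=\Lambda$, this
says that $\Lambda$ is not heavy. If $\Lambda_*\ne\Lambda$, it gives
$\mu(\Lambda)\le(1+o(1))/(p|G|)$, and again $\Lambda$ is not heavy.

\emph{Summing.} Fix a class. Put $G_*=R^n/\Lambda_*$ and $H=R^I/L$. Then $H$ is
the quotient of $G_*$ by the images of $j$ coordinate vectors, and $G$ is its
quotient by $\Lambda/\Lambda_*$. By Lemmas \ref{lem groups} and
\ref{lem survive},
\begin{equation}\label{H size}
p^{-aj}|G|\le|H|\le p^{3N},
\end{equation}
and the number of $\Lambda$ in the class that lead to a given $\Lambda_*$ is at
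most
\begin{equation}\label{fibre}
\frac{|\Hom(G_*,G)|}{|\Aut G|}
\le\frac{p^{-(\sigma-j)_+^2/2}\,|G|^j|H|^j|\End H|}{|\Aut G|}.
\end{equation}
For different $\Lambda_*$ with the same record, the events defining
$P(\Lambda_*)$ are disjoint, and each requires all $N$ samples to lie in $E$. So
their probabilities add up to at most $\mu(E)^N$. By Corollary
\ref{cor records}, the sum of $P(\Lambda_*)$ over all $\Lambda_*$ with given $I$
and $L$ is at most $2|H|^{-N}(e^{3\eta N}\rho^N)^j$. There are $\binom nj$ choices
of $I$, and for each isomorphism class $H$ there are at most $|H|^{n-j}/|\Aut H|$
choices of $L$. With \eqref{loss} and \eqref{fibre}, the class contributes at
most
$$
\frac{2J}{|\Aut G|}\sum_j\binom nj\big(e^{3\eta N}\rho^N|G|\big)^j
p^{-(\sigma-j)_+^2/2}\sum_H|H|^{-t}\frac{|\End H|}{|\Aut H|},
$$
where $H$ is subject to \eqref{H size}. Use $|H|^{-t}\le|G|^{-t}p^{ajt}$, and then
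\eqref{types} and \eqref{slack}. The contribution is at most
$|G|^{-t}/|\Aut G|$ times
\begin{equation}\label{final sum}
J\,e^{O(\sqrt N)}\sum_je^{-\gamma jN/2}\,p^{-(\sigma-j)_+^2/2}.
\end{equation}

In class 1 the sum starts at $j=1$, and \eqref{final sum} is at most
$e^{-\gamma N/2+o(N)}$. In the other classes, each of the at most $N+1$ terms is
at most $e^{-\gamma'\sigma^2}$, as one sees by treating $j\ge\sigma/2$ and
$j<\sigma/2$ separately. So in class 2, \eqref{final sum} is at most
$\exp(O(N\log N)-\gamma'N^{4/3})$. In class 3, by the choice of $\beta$, it is at
most $\exp(O(N\log N)-\gamma'N^2/(2D^2))$.
\end{proof}

\section{Distributional results, for groups in range}

\begin{theorem}\label{thm moments}
Let $M$ be a balanced $n$ by $N$ matrix, where $N=n+t$ and $t\ge0$. If $G$
satisfies \eqref{range}, then
$$
\sum_{\Lambda\in\cL(G)}\Big|\p(\Lambda(M)\subset\Lambda)-|G|^{-N}\Big|
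\le e^{-cN}|\cL(G)|\,|G|^{-N}.
$$
In particular, $\E|\Sur(\cok M,G)|=(1+O(e^{-cN}))\,|G|^{-t}$.
\end{theorem}

\begin{proof}
Let $\mu_1,\dots,\mu_N$ be the laws of the columns mod $p^a$, so that
$\p(\Lambda(M)\subset\Lambda)=\prod_i\mu_i(\Lambda)$. By Proposition
\ref{prop typical} and Markov's inequality, all but a fraction
$O(Ne^{-\gamma N/4})$ of the $\Lambda\in\cL(G)$ satisfy
$\big||G|\mu_i(\Lambda)-1\big|\le e^{-\gamma N/4}$ for every $i$. For these, the
product is $(1+O(Ne^{-\gamma N/4}))|G|^{-N}$. For the others we use
$$
\prod_i\mu_i(\Lambda)\le\max_i\mu_i(\Lambda)^N
\le2|G|^{-N}+\sum_i\mu_i(\Lambda)^N\,1(\Lambda\text{ is heavy for }\mu_i).
$$
Proposition \ref{prop heavy} and \eqref{count} now give the first claim. For the
second, use \eqref{count} again, and the fact that each $\Lambda\in\cL(G)$
containing $\Lambda(M)$ accounts for $|\Aut G|$ surjections.
\end{proof}

\begin{theorem}\label{thm local}
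Let $M$ be a balanced $n$ by $N$ matrix, where $N=n+t$ and $t\ge0$. If $G$
satisfies \eqref{range}, then
\begin{equation}\label{local}
\sum_{\Lambda\in\cL(G)}\big|\p(\Lambda(M)=\Lambda)-\p(\Lambda(U)=\Lambda)\big|
\le e^{-cN}\,\p(\cok_aU\cong G).
\end{equation}
In particular,
$$
\p(\cok_aM\cong G)=\big(1+O(e^{-cN})\big)\,\p(\cok_aU\cong G).
$$
\end{theorem}

\begin{proof}
Let $\binom di_p$ be the number of subspaces of $\BF_p^d$ of codimension $i$; it
is at most $4p^{i(d-i)}$. The recursion
$\binom dm_p=\binom{d-1}{m-1}_p+p^m\binom{d-1}m_p$ gives, by induction on $m$,
$$
\sum_{i<m}(-1)^ip^{\binom i2}\binom di_p
=(-1)^{m-1}p^{\binom m2}\binom{d-1}{m-1}_p\qquad(d,m\ge1).
$$
For $\Lambda\in\cL(G)$, let $T_i(\Lambda,M)$ count the subgroups $\Lambda'$ of
index $p^i$ in $\Lambda$ that contain both $p\Lambda$ and $\Lambda(M)$. If
$\Lambda(M)\subset\Lambda$, this is $\binom di_p$ with
$d=\rk(\Lambda/\Lambda(M))$, and otherwise it is zero. Hence
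\begin{equation}\label{bonferroni}
\Big|1(\Lambda(M)=\Lambda)-\sum_{i<m}(-1)^ip^{\binom i2}T_i(\Lambda,M)\Big|
\le p^{\binom m2}T_m(\Lambda,M),
\end{equation}
and likewise for $U$. For the Haar matrix,
$$
\E T_i(\Lambda,U)\le\binom ni_p\big(p^i|G|\big)^{-N}\le4p^{-i^2}|G|^{-N}.
$$

Take $m=\lceil\sqrt N\rceil$. For $i\le m$, the groups $R^n/\Lambda'$ that occur
have order at most $p^m|G|$, so they satisfy \eqref{range} with $\varepsilon/2$
in place of $\varepsilon$. The number of $\Lambda\in\cL(G)$ with
$p\Lambda\subset\Lambda'\subset\Lambda$ depends only on the isomorphism class of
$R^n/\Lambda'$. We may therefore apply Theorem \ref{thm moments} to each class,
and add, to get
$$
\sum_{\Lambda\in\cL(G)}\big|\E T_i(\Lambda,M)-\E T_i(\Lambda,U)\big|
\le e^{-cN}\sum_{\Lambda\in\cL(G)}\E T_i(\Lambda,U).
$$
By \eqref{bonferroni}, the left side of \eqref{local} is at most a constant times
$$
\Big(e^{-cN}\sum_{i\le m}p^{\binom i2-i^2}+p^{\binom m2-m^2}\Big)
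|\cL(G)|\,|G|^{-N}.
$$
The first factor is exponentially small in $N$, and by \eqref{Haar} we have
$|\cL(G)|\,|G|^{-N}\le4\,\p(\cok_aU\cong G)$.
\end{proof}

\begin{corollary}\label{cor CL}
Let $M$ be a balanced $n$ by $n$ matrix over $\BZ_p$. For every abelian $p$-group
$G$ with $|G|\le\rho^{-(1-\varepsilon)n}$,
$$
\p(\cok M\cong G)=\big(1+O(e^{-cn})\big)\frac{g(1/p)}{|\Aut G|}.
$$
For every $v\ge0$ with $p^v\le\rho^{-(1-\varepsilon)n}$, the $p$-adic valuation of
$\det M$ equals $v$ with probability
$$
\big(1+O(e^{-cn})\big)\,p^{-v}\prod_{i>v}(1-p^{-i}).
$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm local} with $t=0$ and $p^{a-1}G=0$, and use \eqref{Haar}
and \eqref{count}. Then sum over the groups of order $p^v$, using Hall's identity
\cite{Hall}, $\sum_{|G|=p^v}1/|\Aut G|=p^{-v}/\prod_{i\le v}(1-p^{-i})$.
\end{proof}

The main term for the valuation is the law of the time at which the countdown
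process of \cite{AE}, with parameter $1/p$, hits zero. The next corollary says
that the countdown itself is not disturbed by conditioning on a very unlikely
starting group.

\begin{corollary}
In the setting of Theorem \ref{thm local}, let $M_0=M$, and form $M_1,M_2,\dots$
by appending independent balanced columns. Conditional on $\cok_aM\cong G$, the
sequence of isomorphism classes $(\cok_aM_u)_{u\ge0}$ is within total variation
distance $e^{-cN}$ of the countdown \eqref{countdown}.
\end{corollary}

\begin{proof}
By \eqref{local} and Proposition \ref{prop typical}(1), up to an exponentially
small error we may take $\Lambda(M)=\ker F$, with $F$ uniform in $\Hom(R^n,G)$
and onto. By Proposition \ref{prop typical}(3), the images under $F$ of the next
$2N$ columns are within distance $2Ne^{-\gamma N/2}$ of $y_1,\dots,y_{2N}$. These
elements generate $G$ except with probability at most $|G|p^{-2N}\le p^{-N}$, and
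from then on both sequences are trivial.
\end{proof}

\begin{question}
Does Theorem \ref{thm moments} hold for all finite abelian groups, when the
entries are integers that are balanced modulo every prime? For a square matrix of
fair $0,1$ entries, is the expected number of surjections from its cokernel to
$G$ asymptotic to $1$ whenever $|G|\le(2-\varepsilon)^n$?
\end{question}

\section{Large deviations, allowing groups of any order}

In this section $M$ is square. For $G$ of type
$\lambda_1\ge\dots\ge\lambda_k\ge1$, put $w_i=|G/p^{\lambda_i}G|$. Then
$|G|=w_1\ge\dots\ge w_k$, and $\prod_iw_i=|\End G|$ by \eqref{hom}. So $1/w_i$ is,
up to a bounded factor, the share of the $i$th cyclic factor in the
Cohen--Lenstra probability.

\begin{theorem}\label{thm LD}
Let $M$ be a balanced $n$ by $n$ matrix over $\BZ_p$, and let $G$ be any finite
abelian $p$-group of rank $1\le k\le n$. Let $j$ be the number of $i$ with
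$w_i>\rho^{-(1-\varepsilon)n}$. Then
$$
\p(\cok M\text{ maps onto }G)
\le2(2p)^k\,\rho^{(1-\varepsilon)nj}\prod_{i>j}w_i^{-1}.
$$
If in addition each entry equals $0$ with probability $\rho$, then
$$
\p(\cok M\text{ maps onto }G)\ge\tfrac18\,\rho^{nj}\prod_{i>j}w_i^{-1},
$$
and consequently \eqref{intro LD} holds as $n\to\infty$, uniformly in $G$.
\end{theorem}

\begin{proof}
Put $B=\rho^{-(1-\varepsilon)n}$ and $\lambda_{k+1}=0$. If $j=0$, let $H=G$.
Otherwise $|G/p^{\lambda_{j+1}}G|\le B<|G/p^{\lambda_j}G|$, and we choose a
quotient $H$ of $G/p^{\lambda_j}G$ which maps onto $G/p^{\lambda_{j+1}}G$ and has
$B/p<|H|\le B$. In either case \eqref{hom} gives
$$
|\Hom(G,H)|=|H|^j\prod_{i>j}w_i.
$$

Write a uniform homomorphism from $G$ to $H$ as a matrix with respect to the
cyclic factors, and reduce it mod $p$. Its entries are independent. The first
$\rk H$ diagonal entries are uniform, because each part of the type of $H$ is at
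most the corresponding $\lambda_i$. So the leading principal minors are all
nonzero with probability at least $(1-1/p)^k$, and
$|\Sur(G,H)|\ge2^{-k}|\Hom(G,H)|$.

If $\cok M$ maps onto $G$, then it has at least $|\Sur(G,H)|$ surjections to $H$.
By Theorem \ref{thm moments}, the expected number of surjections to $H$ is at
most $2$. Markov's inequality gives the upper bound.

For the lower bound, the first $j$ rows vanish with probability $\rho^{nj}$. In
that case $\cok M=\BZ_p^j\oplus\cok M'$, where $M'$ consists of the other rows.
This suffices if $j=k$. Otherwise let $G'=\bigoplus_{i>j}\BZ/p^{\lambda_i}$ and
$a=\lambda_{j+1}$. Since $|G'|p^{aj}=w_{j+1}\le B$, Theorem \ref{thm local} applies
to the $n-j$ by $n$ matrix $M'$. With \eqref{Haar} and \eqref{count}, it gives
$$
\p(\cok_aM'\cong G')\ge\frac{1}{8\,|G'|^j\,|\End G'|}=\frac18\prod_{i>j}w_i^{-1}.
$$
On this event, which is independent of the first $j$ rows,
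$\BZ_p^j\oplus\cok M'$ maps onto $G$.

Finally, each $i\le j$ has
$\rho^n\le\max(1/w_i,\rho^n)\le\rho^{(1-\varepsilon)n}$, and each $i>j$ has
$\max(1/w_i,\rho^n)=1/w_i$. Since $\varepsilon$ is arbitrary, \eqref{intro LD}
follows.
\end{proof}

\begin{corollary}\label{cor real}
Let $\xi$ be a fixed integer-valued random variable whose largest atom has
probability $b<1$, and let $M$ be an $n$ by $n$ matrix of independent copies of
$\xi$. As $n\to\infty$, uniformly for $1\le k\le n$,
$$
\p(M\text{ has corank at least }k\text{ over }\BQ)\le(b+o(1))^{nk}.
$$
For fair $\pm1$ entries and $k<n$, this probability is $(1/2+o(1))^{nk}$.
\end{corollary}

\begin{proof}
Given $\rho\in(b,1)$, choose a finite set carrying all but $\rho-b$ of the law of
$\xi$, and a prime $p$ larger than its diameter. Then $M$ is balanced. If its
corank is at least $k$, then $\cok M$ maps onto $(\BZ/p^n)^k$, for which $j=k$ in
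Theorem \ref{thm LD}. So the probability is at most
$2(2p)^k\rho^{(1-\varepsilon)nk}$, and $\rho>b$ and $\varepsilon>0$ are arbitrary.
For the lower bound with $\pm1$ entries, let the first $k+1$ rows coincide.
\end{proof}

\begin{remark}
For Bernoulli entries, the case $k=1$ of Corollary \ref{cor real} is due to
Tikhomirov \cite{Tik}, the case of fixed $k$ to Jain, Sah and Sawhney \cite{JSS},
and the case $k=o(\sqrt{\log n})$ to Song and Wang \cite{SW}. For $k=1$, Hu, Song
and Wu \cite{HSW} obtain exact asymptotics, which are finer than our bound. The
estimate $e^{-cnk}$ was proved by Rudelson \cite{Rud} for $k\le c\sqrt n$, and by
Hunter, Kwan, Sauermann and Sawhney \cite{HKSS} for $\pm1$ entries and all $k$.
None of these results is used above.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AE} R. Arratia and M. Earnest. A countdown process, with application to
the rank of matrices over $\BF_q(n)$. arXiv preprint, May 2016.

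\bibitem{BLR} E. Ben-Sasson, S. Lovett and N. Ron-Zewi. An additive
combinatorics approach relating rank to communication complexity.
\emph{J. ACM} 61 (2014).

\bibitem{BR} E. Ben-Sasson and N. Ron-Zewi. From affine to two-source extractors
via approximate duality. \emph{SIAM J. Comput.} 44 (2015).

\bibitem{CL} H. Cohen and H. W. Lenstra, Jr. Heuristics on class groups of number
fields. In \emph{Number Theory, Noordwijkerhout 1983}, Lecture Notes in Math.
1068, Springer, 1984.

\bibitem{FW} E. Friedman and L. C. Washington. On the distribution of divisor
class groups of curves over a finite field. In \emph{Th\'eorie des nombres
(Quebec, 1987)}, de Gruyter, 1989.

\bibitem{FG} J. Fulman and L. Goldstein. Stein's method and the rank distribution
of random matrices over finite fields. \emph{Ann. Probab.} 43 (2015).

\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners and T. Tao. Marton's conjecture
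in abelian groups with bounded torsion. arXiv:2404.02244.

\bibitem{Hall} P. Hall. A partition formula connected with Abelian groups.
\emph{Comment. Math. Helv.} 11 (1938).

\bibitem{HSW} X. Hu, Z. Song and X. Wu. Sharp singularity asymptotics for
discrete random matrices. arXiv:2609.39463.

\bibitem{HKSS} Z. Hunter, M. Kwan, L. Sauermann and M. Sawhney. On random
matrices with large corank. arXiv:2510.12933.

\bibitem{JSS} V. Jain, A. Sah and M. Sawhney. Rank deficiency of random matrices.
\emph{Electron. Commun. Probab.} 27 (2022).

\bibitem{KKS} J. Kahn, J. Koml\'os and E. Szemer\'edi. On the probability that a
random $\pm1$-matrix is singular. \emph{J. Amer. Math. Soc.} 8 (1995), 223--240.

\bibitem{Lvov} N. Lvov. Universality results for random matrices over finite
local rings. arXiv:2601.10821.

\bibitem{Mac} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials},
second edition. Oxford University Press, 1995.

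\bibitem{Maples} K. Maples. Cokernels of random matrices satisfy the
Cohen--Lenstra heuristics. arXiv preprint, 2013.

\bibitem{NVP} H. H. Nguyen and R. Van Peski. Rank fluctuations of matrix products
and a moment method for growing groups. arXiv preprint, 2024.

\bibitem{NW} H. H. Nguyen and M. M. Wood. Random integral matrices: universality
of surjectivity and the cokernel. \emph{Invent. Math.} 228 (2022).

\bibitem{Rud} M. Rudelson. A large deviation inequality for the rank of a random
matrix. \emph{Ann. Probab.} 52 (2024), 1992--2018.

\bibitem{SW} Z. Song and H. Wang. Rank deficiency of Bernoulli random matrices
for growing corank. arXiv:2607.00495.

\bibitem{TV} T. Tao and V. Vu. \emph{Additive Combinatorics}. Cambridge
University Press, 2006.

\bibitem{Tik} K. Tikhomirov. Singularity of random Bernoulli matrices.
\emph{Ann. of Math.} 191 (2020), 593--634.

\bibitem{Wood} M. M. Wood. Random integral matrices and the Cohen--Lenstra
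heuristics. \emph{Amer. J. Math.} 141 (2019).

\end{thebibliography}

\end{document}
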